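\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{A non-uniform Littlewood-Offord inequality\\ in mean square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=v_1\varepsilon_1+\cdots+v_n\varepsilon_n$, where the $v_i$ are non-zero vectors in $\mathbb{R}^d$ with any norm and the $\varepsilon_i$ are independent Rademacher random variables. The known optimal bound for $\PP(S_n=x)$ in terms of $\|x\|$ requires every weight to have length at most $1$. We show that if $\sum\|v_i\|^2\le n$ and $\|x\|\ge k$, where $0\le k\le n$ is an integer of the same parity as $n$, then $\PP(S_n=x)\le\PP(\varepsilon_1+\cdots+\varepsilon_n=k)$. This is optimal for all such $n$ and $k$, and the exponent $2$ cannot be lowered. The proof rests on a sharp bound for the size of an antichain in terms of its centroid. It follows that the largest atom a Rademacher sum can have at $t$ or more standard deviations is $(1+o(1))\sqrt{12/(\pi e)}\,t^{-2}e^{-t^2/2}$ as $t\to\infty$.
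\end{abstract}

\section{Introduction}

Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent random variables with $\PP(\varepsilon_i=\pm1)=\frac12$. We write $R_n=\varepsilon_1+\cdots+\varepsilon_n$ and $S_n=v_1\varepsilon_1+\cdots+v_n\varepsilon_n$. The weights $v_i$ lie in $\mathbb{R}^d$, which carries an arbitrary norm, and are non-zero unless we say otherwise. For real $k\in[-n,n]$ put
$$B_n(k)=\frac{\Gamma(n+1)}{\Gamma(\frac{n+k}{2}+1)\,\Gamma(\frac{n-k}{2}+1)}.$$
Thus $\PP(R_n=k)=B_n(k)/2^n$ when $n+k\in2\mathbb{Z}$.

Erd\H{o}s \cite{Erdos} and Kleitman \cite{Kleitman} showed that no atom of $S_n$ exceeds the largest atom of $R_n$. The non-uniform version of their result takes the position of the atom into account, and can be stated as follows.

\begin{theorem}\label{known}
Suppose that $\max_i\|v_i\|\le1$. Let $2\le k\le n$ and $n+k\in2\mathbb{Z}$. If $\|x\|>k-2$, then $\PP(S_n=x)\le\PP(R_n=k)$.
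\end{theorem}

The case $d=1$ is due to Dzindzalieta, Ju\v skevi\v cius and \v Sileikis \cite{DJS}. Dzindzalieta and Ju\v skevi\v cius \cite{DJ} proved it for Euclidean spaces and conjectured it for all norms, which was confirmed by Luh and Xiang \cite{LX}. All these proofs depend on Milner's theorem on intersecting antichains \cite{Milner}, and this is why they measure $x$ against the largest weight.

Tail inequalities for real weights measure $x$ against the standard deviation instead. Hoeffding's bound \cite{Hoeffding} is of this kind, as are the sharp Gaussian comparisons of Pinelis \cite{PinelisEJP} and of Bentkus and Dzindzalieta \cite{BD}. With this normalization, equal weights are not always extremal for tails, even if one may choose their number. Counterexamples were found by Zhubr and by Pinelis, see \cite{PinelisSup}.

In this paper we ask whether the largest weight in \thmref{known} can be replaced by the quadratic mean of the weights. We have not found this question in the literature. Our main result says that it can, at every point that $R_n$ visits.

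\begin{theorem}\label{main}
Suppose that $\|v_1\|^2+\cdots+\|v_n\|^2\le n$. Let $0\le k\le n$ and $n+k\in2\mathbb{Z}$. If $\|x\|\ge k$, then
\begin{equation}\label{eq:main}
\PP(S_n=x)\le\PP(R_n=k)=\binom{n}{\frac{n+k}{2}}\Big/2^n .
\end{equation}
For $3\le k<n$ equality holds if and only if $v_i=\pm x/k$ for all $i$. If $n\ge9$, then also $\PP(S_n=x)\le B_n(k)/2^n$ for every real $k\in[3,n]$ with $k\le\|x\|$.
\end{theorem}

The bound \eqref{eq:main} is attained when all weights equal the same unit vector. For $d=1$ it has a geometric meaning. Among the hyperplanes that are parallel to no coordinate axis and lie at distance at least $k/\sqrt n$ from the origin, the hyperplane $\xi_1+\cdots+\xi_n=k$ contains the most points of $\{-1,1\}^n$.

The exponent $2$ cannot be replaced by any $p\in[1,2)$. Take $n$ odd, $v_1=n^{1/p}/2$ and $v_2=\cdots=v_n=1/2$. Then $\sum|v_i|^p\le n$ and $\PP(S_n=v_1)$ is at least of order $n^{-1/2}$, while $\PP(R_n=k)$ decays faster than any power of $n$ for $k\approx v_1$. Nor can $\|x\|\ge k$ be relaxed to $\|x\|>k-2$, so \thmref{known} keeps an advantage between the lattice points when all weights are at most $1$. Indeed, for the weights $\sqrt{5/8}\,(2,1,1,1,1)$ and $x=2\sqrt{5/8}>1$ we have $\PP(S_5=x)=7/32>\PP(R_5=3)$.

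We shall see that for $0\le k\le n$
\begin{equation}\label{eq:gauss}
\frac{B_n(k)}{2^n}\le\sqrt{\frac{2}{\pi n}}\,\exp\Big(-\frac{k^2}{2(n+2)}-\frac{k^4}{12(n+2)^3}\Big).
\end{equation}
So \thmref{main} bounds an atom by essentially the product of the bounds of Erd\H{o}s and Hoeffding.

\medskip
\textbf{Remark}. For $k\ge3$ the proof uses the norm only to find a linear functional $\theta$ with $\sum\theta(v_i)^2\le n$ and $\theta(x)\ge k$. It is therefore enough that $x$ lies $k/\sqrt n$ standard deviations from the origin in some direction. Also, let $X_1,\ldots,X_n$ be independent symmetric real random variables with $\PP(X_i=0)=0$, and let $k$ be as in \eqref{eq:main}. Conditioning on the $|X_i|$ shows that every atom of $\sum X_i/(\sum X_i^2)^{1/2}$ in $[k/\sqrt n,\infty)$ has mass at most $\PP(R_n=k)$.

\medskip
In place of Milner's theorem we prove an averaged counterpart of it. Order $\{-1,1\}^n$ coordinatewise. An \textit{antichain} is a set with no two comparable members, and the \textit{layers} are the antichains $\Omega_l=\{\xi:\sum\xi_i=l\}$. The \textit{centroid} of a non-empty set $\F$ is $c=|\F|^{-1}\sum_{\xi\in\F}\xi$. We write $u_+=\max(u,0)$.

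\begin{theorem}\label{antichain}
Let $3\le k\le n$, and assume that $n+k\in2\mathbb{Z}$ or $n\ge9$. If an antichain $\F\subset\{-1,1\}^n$ has centroid $c$ with
$$\sum_{i=1}^n(c_i)_+^2\ge\frac{k^2}{n},$$
then $|\F|\le B_n(k)$. Equality holds only for $\F=\Omega_k$.
\end{theorem}

Bounding the size of an arbitrary subset of the cube by the length of its centroid is the minimum average distance problem of Ahlswede and Katona \cite{AK}, see Yu \cite{Yu} for recent progress. As in the proof of Chang's inequality by Impagliazzo, Moore and Russell \cite{IMR}, we use entropy. We combine it with Sperner's theorem for product measures, in the form given by Yehuda and Yehudayoff \cite{YY}. Subadditivity of entropy loses too much for an exact result, and the main step is to replace it by an inequality that is tight on every layer.

Finally, we allow zero weights. This was done in \cite[Theorem 3]{DJ} for weights of length at most $1$, where the optimal bound decays like $1/\|x\|$. Let $A(t)$ be the supremum of $\PP(S_n=x)$ over all $n$, all norms, all $x$ with $\|x\|\ge t$ and all weights, possibly zero, with $\sum\|v_i\|^2\le1$.

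\begin{theorem}\label{zeroweights}
For $t\ge5$ we have
$$A(t)\le\sqrt{\frac{12}{\pi e}}\;\frac{e^{-t^2/2}}{t\sqrt{t^2-18}} .$$
The ratio of the two sides tends to $1$ as $t\to\infty$, even if only equal real weights are used in the supremum.
\end{theorem}

This is smaller, by a factor of order $t$, than what follows from the asymptotically sharp tail bound of \cite{PinelisEJP}.

\section{Proofs}

Put $b=\log B_n$, $g=-b'$ and $G=b(0)-b$. The partial fraction expansion of $\Gamma'/\Gamma$ gives, for $|s|\le n$,
\begin{equation}\label{eq:series}
g(s)=\sum_{j\ge1}\Big(\frac1{n+2j-s}-\frac1{n+2j+s}\Big)=\sum_{q\text{ odd}}\frac{\sigma_qs^q}{q},\qquad
\sigma_q=\sum_{j\ge1}\frac{2q}{(n+2j)^{q+1}} .
\end{equation}
So $g$ is odd and strictly increasing, and it is strictly convex on $[0,n]$. Comparison with an integral gives $\sigma_q\ge(n+2)^{-q}$. Log-convexity of $\Gamma$ gives
$$2^{-n}B_n(0)=\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2+1)}\le\sqrt{\frac2{\pi n}} .$$
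Since $G(k)\ge\sigma_1k^2/2+\sigma_3k^4/12$, this proves \eqref{eq:gauss}.

We begin with the two short deductions, and then turn to \thmref{antichain}.

\medskip
\textit{Proof of \thmref{zeroweights} from \thmref{main}.}\, Discard the zero weights and let $n$ be the number of the remaining ones. If $\PP(S_n=x)>0$, then $t\le\|x\|\le\sqrt n$. Hence $n\ge25$, and $k=t\sqrt n$ lies in $[3,n]$. Multiply $x$ and the weights by $\sqrt n$, and apply \thmref{main} and \eqref{eq:gauss}. As $n\ge t^2$, we have
$$\frac{k^2}{2(n+2)}\ge\frac{t^2}2-\frac{t^2}{n},\qquad \frac{k^4}{(n+2)^3}\ge\frac{t^4}{n}\Big(1-\frac6n\Big)\ge\frac{t^4-6t^2}{n}.$$
Therefore $\PP(S_n=x)\le\sqrt{2/\pi}\,e^{-t^2/2}\,n^{-1/2}e^{-C/n}$ with $C=(t^4-18t^2)/12>0$. The upper bound follows because $n^{-1/2}e^{-C/n}\le(2eC)^{-1/2}$.

For the lower bound let $k=\lceil t^3/\sqrt6\,\rceil$, and let $n$ be the largest integer with $n\le k^2/t^2$ and $n+k\in2\mathbb{Z}$. Take $v_i=t/k$, so that $\sum v_i^2\le1$. Then $n\sim t^4/6$ and $k^2/n=t^2+o(1)$. By Stirling's formula,
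$$\PP(S_n=t)=\PP(R_n=k)\sim\sqrt{\frac2{\pi n}}\exp\Big(-\frac{k^2}{2n}-\frac{k^4}{12n^3}\Big)\sim\sqrt{\frac{12}{\pi e}}\,\frac{e^{-t^2/2}}{t^2}.$$
\hfill$\square$

\medskip
\textit{Proof of \thmref{main} from \thmref{antichain}.}\, For $k\in\{0,1\}$ the claim is the bound of Erd\H{o}s and Kleitman. For $k=2$ we have $x\ne0$, and the claim follows from \thmref{known} after rescaling.

Let $k\ge3$. We may assume that $\F=\{\xi\in\{-1,1\}^n:\sum\xi_iv_i=x\}$ is non-empty. Choose a linear functional $\theta$ of norm $1$ with $\theta(x)=\|x\|$, so that $\sum\theta(v_i)^2\le n$. As in \cite{LX}, we perturb it: take functionals $\theta_j\to\theta$ that vanish at none of the $v_i$. After passing to a subsequence and changing the signs of some weights, we have $\theta_j(v_i)>0$ for all $i$ and $j$. Hence $\F$ is an antichain and $\theta(v_i)\ge0$. The centroid of $\F$ satisfies $\sum c_iv_i=x$, so
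$$k\le\theta(x)=\sum c_i\theta(v_i)\le\sqrt n\,\Big(\sum(c_i)_+^2\Big)^{1/2}.$$
\thmref{antichain} gives $|\F|\le B_n(k)$.

If equality holds and $k<n$, then $\F=\Omega_k$. For any $i\ne j$ this layer has two members that differ by exchanging the coordinates $i$ and $j$. So all $v_i$ are equal, and they equal $x/k$. The converse is clear. \hfill$\square$

\medskip
We now prepare the proof of \thmref{antichain}. From here on $\beta=(n-1)/n$ and $n\ge3$.

In the next two lemmas $\Omega_l$ is a layer with $|l|<n$, and $a_1\ge\cdots\ge a_n$ are real numbers. The random point $X\in\Omega_l$ has $\PP(X=\xi)$ proportional to $e^{\langle a,\xi\rangle}$, and $c_i=\EE X_i$. This is the distribution known as rejective sampling \cite{Hajek}. Put $r=(n-l)/2$ and $y_i=e^{-2a_i}$, so that $y_1\le\cdots\le y_n$. The set of negative coordinates of $X$ equals a given $r$-set $I$ with probability $Z^{-1}\prod_{i\in I}y_i$, where $Z$ is a normalizing constant.

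Exchanging the coordinates $i$ and $j$ shows that
\begin{equation}\label{eq:swap}
\EE\,(X_i-X_j)W=\tanh(a_i-a_j)\,\EE\,(1-X_iX_j)W
\end{equation}
for every function $W$ of the other coordinates. In particular $c_1\ge\cdots\ge c_n$. We denote the elementary symmetric polynomials by $e_s$, with $e_s=0$ for $s<0$, and put $\Delta_s=e_s^2-e_{s+1}e_{s-1}$. By Newton's inequalities, $\Delta_s>0$ at $m$ positive variables whenever $0\le s\le m$.

\begin{lemma}\label{cov}
If $c_n\ge0$, then $1-\EE X_1X_n\le1/\beta-c_1c_n$.
\end{lemma}

\textit{Proof.}\, We first show that
\begin{equation}\label{eq:triple}
\Cov(X_1X_j,X_n)\le0\qquad\text{for }1<j<n.
\end{equation}
Let $i,j,h$ be distinct, and evaluate $e_s$ and $\Delta_s$ at the $n-3$ variables other than $y_i,y_j,y_h$. The pair $(X_iX_j,X_h)$ takes the values $(1,1)$, $(-1,-1)$, $(1,-1)$, $(-1,1)$ with probabilities $Z^{-1}$ times
$$e_r+y_iy_je_{r-2},\qquad y_h(y_i+y_j)e_{r-2},\qquad y_h(e_{r-1}+y_iy_je_{r-3}),\qquad(y_i+y_j)e_{r-1},$$
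respectively. Hence
\begin{equation}\label{eq:covformula}
\Cov(X_iX_j,X_h)=4Z^{-2}y_h(y_i+y_j)\,(y_iy_j\Delta_{r-2}-\Delta_{r-1}).
\end{equation}
This is negative if $r=1$, so let $r\ge2$. Then $n\ge2r\ge4$, because $l=\sum c_i\ge0$. Write $\rho_{ijh}$ for the ratio $\Delta_{r-1}/\Delta_{r-2}$ at these $n-3$ variables.

The ratio $\Delta_s/\Delta_{s-1}$ is non-decreasing in each variable. This is a special case of the monotonicity of ratios of Schur polynomials \cite{KT}, and it can be checked directly. Single out one variable $y$, and let $\bar e_s$ refer to the others, so that $e_s=\bar e_s+y\bar e_{s-1}$. Expanding gives
$$\Delta_{s-1}\,\partial_y\Delta_s-\Delta_s\,\partial_y\Delta_{s-1}
=(\bar e_s+2y\bar e_{s-1}+y^2\bar e_{s-2})
\begin{vmatrix}\bar e_{s-1}&\bar e_s&\bar e_{s+1}\\ \bar e_{s-2}&\bar e_{s-1}&\bar e_s\\ \bar e_{s-3}&\bar e_{s-2}&\bar e_{s-1}\end{vmatrix}.$$
The determinant is a Schur polynomial by the dual Jacobi-Trudi identity, so it is non-negative.

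Fix $1<j<n$. Since $\sum X_h$ is constant, $\sum_h\Cov(X_jX_n,X_h)=0$. The terms with $h=j$ and $h=n$ add up to $(c_j+c_n)(1-\EE X_jX_n)\ge0$. So $\Cov(X_jX_n,X_h)\le0$ for some $h\notin\{j,n\}$, and \eqref{eq:covformula} gives $y_jy_n\le\rho_{jnh}$. If $h\neq1$, the variables of $\rho_{1jn}$ are those of $\rho_{jnh}$ with $y_1$ replaced by $y_h\ge y_1$. In either case
$$y_1y_j\le y_jy_n\le\rho_{jnh}\le\rho_{1jn},$$
and \eqref{eq:triple} follows from \eqref{eq:covformula}.

Now \eqref{eq:swap} with $W=X_n-c_n$ gives
$$\Cov(X_1-X_j,X_n)=-\tanh(a_1-a_j)\Cov(X_1X_j,X_n)\ge0.$$
Therefore
$$(n-1)\Cov(X_1,X_n)\ge\sum_{j<n}\Cov(X_j,X_n)=-(1-c_n^2)\ge-1 .$$
This is the claim, since $1/\beta=1+1/(n-1)$. \hfill$\square$

\medskip
For $\eta\ge0$ and $-1\le u\le1$ define
$$\psi_\eta(u)=\artanh\Big(\beta\,\frac{(u+\eta)_+}{1+\eta}\Big).$$

\begin{lemma}\label{pair}
For every $\eta\ge0$ we have $a_1-a_n\ge\psi_\eta(c_1)-\psi_\eta(c_n)$.
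\end{lemma}

\textit{Proof.}\, Put $D=1-\EE X_1X_n>0$, so that $\tanh(a_1-a_n)=(c_1-c_n)/D$ by \eqref{eq:swap}. We first treat the value $\eta_0=(-c_n)_+$.

If $c_n\ge0$, then $D\le(1-\beta^2c_1c_n)/\beta$ by \lemref{cov}. The claim for $\eta_0=0$ follows from the subtraction formula for $\tanh$.

If $c_n<0$, it suffices to show that $Q=D/(1-c_n)$ is at most $1/\beta$. With $e_s$ evaluated at $y_2,\ldots,y_{n-1}$, we have
$$Q=\frac{\PP(X_1\ne X_n)}{\PP(X_n=-1)}=\frac{y_1+y_n}{y_n(1+y_1e_{r-2}/e_{r-1})}.$$
By Newton's inequalities $e_{r-2}/e_{r-1}$ is non-increasing in each variable. Move $y_2,\ldots,y_{n-1}$ linearly up to $y_n$. This preserves their order and does not decrease $Q$. If $c_n$ becomes $0$ at some moment, then at that moment $Q=D\le1/\beta$ by \lemref{cov}. Otherwise we end with $c_2=\cdots=c_n<0$. Then $2r=\sum(1-c_i)>n-1$, so $r\ge n/2$ and
$$y_n\frac{e_{r-2}}{e_{r-1}}=\frac{r-1}{n-r}\ge\frac{n-2}{n}.$$
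With $w=y_1/y_n\le1$ this gives $Q\le(1+w)/(1+\frac{n-2}nw)\le1/\beta$.

It remains to pass from $\eta_0$ to any $\eta$. If $\eta<\eta_0$, then $\psi_\eta(c_n)=\psi_{\eta_0}(c_n)=0$ and $\psi_\eta(c_1)\le\psi_{\eta_0}(c_1)$. If $\eta>\eta_0$, then for $c_n<u<c_1$ we have
$$\frac{\beta}{\psi_\eta'(u)}=\big(1-\beta u+(1-\beta)\eta\big)\Big(1+\beta\,\frac{u+\eta}{1+\eta}\Big).$$
Both factors are positive and non-decreasing in $\eta$, so $\psi_\eta'(u)\le\psi_{\eta_0}'(u)$. \hfill$\square$

\medskip
Next we need some estimates for $g$. Write $\sigma=\sigma_1$, $\delta=0.76$ and $N=n^2+2n+4$.

\begin{lemma}\label{gamma}
Let $n\ge7$ and $0<s\le n$. Then
\begin{enumerate}
\item[(i)] $\sigma\le1/(n+1)$ and $\sigma\le g'(s)\le\sigma/(1-\sigma^2s^2)$;
\item[(ii)] $(n-\delta/n)\,\sigma<\beta$;
\item[(iii)] $\displaystyle1-\frac{2G(s)}{s\,g(s)}\ge\frac1{2(1+3N/s^2)}$.
\end{enumerate}
\end{lemma}

\textit{Proof.}\, Let $\kappa(t)=t/\sinh t$, and let $T_1,T_2,\ldots$ be independent exponential random variables of mean $1/(n+1)$. From \eqref{eq:series},
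$$\sigma_q=\int_0^\infty\frac{t^{q-1}}{(q-1)!}\,e^{-(n+1)t}\kappa(t)\,dt=(n+1)^{-q}\,\EE\,\kappa(T_1+\cdots+T_q).$$
The function $\kappa$ is log-concave with $\kappa(0)=1$, so $\kappa(t+t')\le\kappa(t)\kappa(t')$ for $t,t'\ge0$. Hence $\sigma_q\le\sigma^q$. Together with $\kappa\le1$ and \eqref{eq:series}, this gives (i).

For (ii) put $U(y)=y/(y^2+\alpha)$ with $\alpha=0.32$. The inequality $2/y^2<U(y-1)-U(y+1)$ is equivalent to $(1-3\alpha)y^2>(1+\alpha)^2$, which holds for $y\ge9$. Summing over $y=n+2j$ gives $\sigma<U(n+1)$. So
$$\frac\beta\sigma>n-\frac1n+\frac{\alpha(n-1)}{n(n+1)}\ge n-\frac{\delta}{n}.$$

For (iii), the bound $\kappa(t)\ge1-t^2/6$ gives $\sigma_3\ge(n+1)^{-3}(1-2(n+1)^{-2})$. Thus $\sigma/\sigma_3\le(n+1)^2+3=N$. Moreover
$$sg(s)-2G(s)=\sum_{q\text{ odd}}\frac{q-1}{q+1}\cdot\frac{\sigma_qs^{q+1}}{q}\ge\frac12\big(sg(s)-\sigma s^2\big).$$
Divide by $sg(s)$ and use $g(s)\ge\sigma s+\sigma_3s^3/3$. \hfill$\square$

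\medskip
We come to the entropy inequality. Let $n\ge7$ and fix a parameter $z\in(0,n-1]$. Define
$$\lambda=\frac{\delta}{n(n-z)},\qquad L(s)=s+\lambda(z-s).$$
Thus $L$ is a slight contraction towards $z$, with $L(0)>0$ and $L(n)=n-\delta/n$. For $|u|\le1$ and $|s|\le n$ put
$$\Phi(u)=\frac{G(L(nu)_+)}{n(1-\lambda)},\qquad\Lambda(s)=b(s)+n\Phi(s/n).$$
The function $\Phi$ is convex and continuously differentiable, with $\Phi'(u)=g(L(nu)_+)$. Also
\begin{equation}\label{eq:Lambda}
\Lambda'(s)=g(L(s)_+)-g(s),
\end{equation}
so $\Lambda$ increases on $[-n,z]$ and decreases on $[z,n]$.

\begin{lemma}\label{entropy}
For every non-empty antichain $\F$ with centroid $c$,
$$\log|\F|+\sum_{i=1}^n\Phi(c_i)\le\max_l\Lambda(l),$$
where $l$ runs over $-n,-n+2,\ldots,n$.
\end{lemma}

\textit{Proof.}\, We first claim that every probability distribution $P$ on a layer $\Omega_l$, with entropy $H(P)$ and mean vector $m$, satisfies
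\begin{equation}\label{eq:layer}
H(P)+\sum\Phi(m_i)\le\Lambda(l).
\end{equation}
The uniform distribution gives equality, and this settles the case $|l|=n$. Let $|l|<n$, and let $P$ maximize the left side. It has full support, because $\Phi$ is Lipschitz while the entropy has infinite slope at the boundary of the simplex. By Lagrange multipliers, $P(\xi)$ is proportional to $e^{\langle a,\xi\rangle}$ with $a_i=\Phi'(m_i)$. Relabel so that $a_1\ge\cdots\ge a_n$.

Let $\eta=\lambda z/((1-\lambda)n)$ and $w_i=(m_i+\eta)_+/(1+\eta)\in[0,1]$. Then $a_i=g(L(n)w_i)$. By \lemref{gamma}(i) and (ii),
$$\frac{d}{dw}\,g(L(n)w)<\frac{\beta}{1-\beta^2w^2}\qquad\text{for }0\le w\le1.$$
If $a_1>a_n$, then $w_1>w_n$, and integration gives $a_1-a_n<\psi_\eta(m_1)-\psi_\eta(m_n)$. This contradicts \lemref{pair}. So the $a_i$ are all equal and $P$ is uniform, which proves \eqref{eq:layer}.

Now put $a_i=\Phi'(c_i)$. We use \cite[Theorem 1]{YY}: for a product measure of full support on the cube, the measure of an antichain is at most the largest measure of a layer. By Jensen's inequality and this theorem, there is an $l$ with
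\begin{equation}\label{eq:jensen}
\log|\F|+\langle a,c\rangle\le\log\sum_{\xi\in\F}e^{\langle a,\xi\rangle}\le\log\sum_{\xi\in\Omega_l}e^{\langle a,\xi\rangle}=H(P)+\langle a,m\rangle .
\end{equation}
Here $P$ is the distribution on $\Omega_l$ proportional to $e^{\langle a,\xi\rangle}$, and $m$ is its mean. Convexity gives $\langle a,m-c\rangle\le\sum\Phi(m_i)-\sum\Phi(c_i)$, and \eqref{eq:layer} finishes the proof. \hfill$\square$

\medskip
\textit{Proof of \thmref{antichain}.}\, We first dispose of the largest values of $k$. Let $\xi$ and $\xi'$ be independent uniform members of $\F$. Distinct members of an antichain differ in at least two coordinates, so
\begin{equation}\label{eq:distance}
\frac{k^2}n\le\sum c_i^2=\EE\langle\xi,\xi'\rangle\le n-4+\frac4{|\F|}.
\end{equation}
If $k\ge n-1$, this forces $|\F|=1\le B_n(k)$. Equality needs $k=n$, and then $\F=\Omega_n$.

If $k=n-2$, then \eqref{eq:distance} gives $|\F|\le n=B_n(k)$. In the case of equality $c$ has no negative coordinate, and any two members differ in exactly two coordinates. The pairs of coordinates in which one fixed member differs from the others form an intersecting family of $n-1\ge4$ pairs, which must be a star. So $\F$ consists of the $n$ neighbours of a vertex $\zeta$, and $c=(1-2/n)\zeta$. Hence $\zeta=(1,\ldots,1)$ and $\F=\Omega_{n-2}$.

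Three cases remain:
$$n\ge9\text{ and }3\le k\le n-1;\qquad(n,k)=(8,4);\qquad(n,k)=(7,3).$$
We take $z=k$ in the first two and $z=7/3$ in the third, and put $K=L(k)$. We claim that
\begin{equation}\label{eq:conditions}
\max_l\Lambda(l)\le\Lambda(k)\qquad\text{and}\qquad2\lambda z\,(1+3N/K^2)<K.
\end{equation}

Let $z=k$. The first inequality follows from \eqref{eq:Lambda}. As $K=k$, the second reads
$$n(n-k)>1.52\,(1+3N/k^2).$$
For $(n,k)=(8,4)$ this is $32>25.46$. For $n\ge9$ the difference of the two sides is concave in $k$, so we only check the endpoints. At $k=3$ we need $1.48n^2-12.04n-10.64>0$, which holds for $n\ge9$. At $k=n-1$ we have $N/k^2\le103/64$, so the right side is less than $8.9<n$.

Let $(n,k)=(7,3)$. Then $N=67$, $\lambda<0.024$ and $K>2.98$, so $2\lambda z(1+3N/K^2)<2.7<K$. By \eqref{eq:Lambda} the maximum over odd $l$ is attained at $l=1$ or $l=3$. The map $L$ sends $[1,3]$ into itself, and $\sigma\le g'\le2\sigma$ on this interval by \lemref{gamma}(i). Hence
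$$\Lambda(3)-\Lambda(1)=\int_1^3\big(g(L(s))-g(s)\big)\,ds\ge\sigma\lambda\cdot\frac89-2\sigma\lambda\cdot\frac29>0 .$$
This proves \eqref{eq:conditions} in all cases.

Put $\mu=g(K)/(2k)>0$ and
$$f(s)=n\Phi(s/n)-\mu s_+^2,\qquad|s|\le n.$$
We show that $k$ is the unique minimum point of $f$. By \lemref{gamma}(iii) and \eqref{eq:conditions},
$$2G(K)<(K-\lambda z)\,g(K)=(1-\lambda)\,k\,g(K),$$
which says that $f(k)<0$. On the other hand $f\ge0$ on $[-n,0]$. On $[0,n]$ the derivative $f'(s)=g(L(s))-2\mu s$ is strictly convex, positive at $0$ and zero at $k$. It is negative somewhere in $(0,k)$, since $f(k)<f(0)$. So on $[0,n]$ the function $f$ first increases, then decreases until $k$, and then increases again. Hence $f(s)>f(k)$ for all $s\ne k$.

Using the assumption on the centroid, we obtain
\begin{equation}\label{eq:last}
\sum\Phi(c_i)=\frac1n\sum f(nc_i)+\mu n\sum(c_i)_+^2\ge f(k)+\mu k^2=n\Phi(k/n).
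\end{equation}
\lemref{entropy} and \eqref{eq:conditions} now give
$$\log|\F|\le\Lambda(k)-n\Phi(k/n)=\log B_n(k).$$

If equality holds, then \eqref{eq:last} forces $c_i=k/n$ for all $i$. So all the $a_i$ in \eqref{eq:jensen} equal $g(K)>0$. Equality in Jensen's inequality then means that $\sum\xi_i$ is constant on $\F$. Its mean is $k$, so $\F\subset\Omega_k$, and $\F=\Omega_k$ by comparing sizes. \hfill$\square$

\medskip
\textbf{Remark}. \thmref{antichain} also gives a bound for intervals, as in the original problem of Littlewood and Offord. Let $d=1$, $\sum v_i^2\le n$ and $|v_i|\ge h>0$, and let $n$ and $k$ be as in that theorem. Then $\PP(x\le S_n<x+2h)\le B_n(k)/2^n$ for all $x\ge k$. Indeed, once the weights are made positive, the sign vectors in question form an antichain whose centroid satisfies $\sum c_iv_i\ge k$.

\section{Open questions and conjectures}

\thmref{main} is exact at the points visited by $R_n$. The example with weights proportional to $(2,1,1,1,1)$ shows that unequal weights can do better in between.

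\medskip
\textbf{Question 1.} What is the maximum of $\PP(S_n=x)$ under the assumption $\sum v_i^2\le n$, for a real $x$ that is not an atom of $R_n$? Is it at most $B_n(|x|)/2^n$ for all $n$ and all $|x|\le n$, including $|x|<3$?

\medskip
Our proof of \thmref{antichain} counts only the positive coordinates of the centroid. For $k\ge n-2$ the argument based on \eqref{eq:distance} does not need this restriction. The average Hamming distance between two independent uniform members of $\F$ is $(n-\sum c_i^2)/2$, so removing the restriction in general would give the following statement.

\medskip
\textbf{Conjecture 1.} If the average Hamming distance in an antichain is at most that in a layer $\Omega_k$, then the antichain has at most $|\Omega_k|$ members.

\end{document}
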